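# Gaussian Grid Mixtures with Heteroscedastic Measurement Errors: The Exponential Cost of Removing the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far measurement errors can be corrected in sparse density estimation. The dictionary consists of $W$ Gaussian densities with a fixed common variance, centred at the integer points of a ball in $\mathbb R^d$, and at most $s$ weights are non-zero. The errors are isotropic Gaussian. Their variance is unobserved, is at most $\tau^2$, and may depend on the true value in an unknown way. Ignoring the errors gives $\ell_1$ risk $O(\tau^2+\sqrt{s/n})$. We study the sample size $n^*$ needed to reduce the risk to a small fixed multiple of $\tau^2$. For $d=1$ and $s\ge3$, no sample size suffices. For $d=2$, $\log n^*\asymp s\log(e\min\{W/s,s\})$ as $s\to\infty$. For fixed $d\ge3$ and $s=W\to\infty$, $\log n^*\sim\gamma_dW^{1/(d-1)}$, with an explicit constant that depends on neither variance; for example, $\gamma_3=4/\sqrt3$. The corresponding lower bound, with $s$ in place of $W$, holds for every $W\ge s$ and also applies to support recovery. The least favourable weights come from a regularized determinant on the torus.

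## 1 Introduction

Mixtures over a large dictionary describe multimodal data flexibly, and sparsity makes them estimable from small samples. Bunea et al. (2010) showed that an $\ell_1$-penalized $L_2$ criterion recovers an $s$-sparse mixture of $W$ well-conditioned, bounded densities with $\ell_1$ error of order $s\sqrt{\log W/n}$. Bertin et al. (2011) obtained related results for the Dantzig selector.

Yang et al. (2019) consider the case in which only $X_i=Z_i+\varepsilon_i$ is observed, for centred errors of unspecified law. They add a ridge term as a correction and state oracle inequalities of the same order. These inequalities contain no term for the errors, because the proof of their Lemma 3 identifies $Eh_j(X)$ with $Eh_j(Z)$. Their support recovery theorem retains the bias $\epsilon_j=|Eh_j(X)-Eh_j(Z)|$, and its proof needs $\epsilon_j=O(\sqrt{\log W/n})$. The natural improvement would be a correction that removes the bias at a fixed error level, with a sample size polynomial in $s$ and $\log W$.

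We show that no such correction exists when the error variance may depend on the true value, and we determine what removing the bias costs. Our model is suggested by the Gaussian experiment of Yang et al. There the centres form a regular grid, and the error variance changes from one component to another. For errors of variance at most $\tau^2$ the bias is $O(\tau^2)$. The sample size $n^*$ needed to reach a small fixed multiple of $\tau^2$ is as follows.

| Dimension | Range | Required sample size |
|---|---|---|
| $d=1$ | $3\le s\le W$ | $n^*=\infty$ |
| $d=2$ | $s\le W$, $s\to\infty$ | $\log n^*\asymp s\log(e\min\{W/s,s\})$ |
| $d\ge3$ fixed | $s=W\to\infty$ | $\log n^*\sim\gamma_dW^{1/(d-1)}$ |

Superpolynomial lower bounds for Gaussian mixtures were proved by Moitra and Valiant (2010) and by Regev and Vijayaraghavan (2017). They use a shrinking separation or a growing dimension. Here both are fixed, the Gram matrix is uniformly well conditioned, and $O(s)$ error-free observations give any fixed accuracy. The difficulty is caused entirely by the errors. Wu and Yang (2020) obtain optimal rates for finite mixtures with an unknown common variance. Chesher (1991) and Evdokimov and Zeleneev (2024) study the bias of small errors through expansions in their variance. To our knowledge, the thresholds above are new.

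Two ingredients have precedents. Harmonic or complex moments have been used to recover point sources; see El Badia and Ha-Duong (2000) and Hundrieser et al. (2025). In our model they play the role of the corrected scores of Nakamura (1990). Also, the identity of Perelomov (1971) for the von Neumann lattice gives a Gaussian-decaying sequence on $\mathbb Z^2$ whose complex moments all vanish. Our lower bounds rest on an analogue for every $d\ge2$. We construct it from the regularized determinant of a twisted Laplacian on the torus (Ray and Singer, 1973), written with the splitting of Ewald (1921).

Section 2 gives the model, a corrected estimator and the two-point principle. Section 3 states the risk bounds. Section 4 discusses their scope, and the Appendix contains the proofs.

## 2 Density Estimation

### 2.1 Mixture models on a grid

Fix $d\ge1$ and $\sigma>0$, and let $0<\tau\le1$. Positive constants $c,C$ depend only on $d$ and $\sigma$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm, and $\phi_v$ for the density of $N(0,vI_d)$. For $R\ge1$, put
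$$\Lambda_R=\{j\in\mathbb Z^d:|j|\le R\},\qquad W=|\Lambda_R|,\qquad h_j=\phi_{\sigma^2}(\cdot-j),\qquad h_\beta=\sum_j\beta_jh_j .$$
Let $\mathcal B(s)$ be the set of probability vectors on $\Lambda_R$ with at most $s$ non-zero entries. We observe $n$ independent copies of $X$, and assume the following.

- **(H.1)** $Z$ has density $h_\beta$ for some $\beta\in\mathcal B(s)$.
- **(H.2)** $X=Z+\sqrt V\,G$, where $0\le V\le\tau^2$ and $G\sim N(0,I_d)$ is independent of $(Z,V)$. The conditional law of $V$ given $Z$ is unknown.

By Plancherel's theorem,
$$\|h_\alpha\|^2\ge e^{-d\pi^2\sigma^2}\|\alpha\|_2^2. \tag{2.1}$$
So the minimal eigenvalue condition in Theorem 2 of Yang et al. (2019) holds uniformly in $W$. The minimax risk and the sample complexity are
$$\mathcal R_n(s,W)=\inf_{\hat\beta}\ \sup_{\text{(H.1), (H.2)}}E\|\hat\beta-\beta\|_1,\qquad n^*(s,W;\eta)=\inf\{n:\mathcal R_n(s,W)\le\eta\}.$$

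For $d\ge2$, let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and define
$$A=\frac{\omega_{d-1}}{d(2\pi)^{d-1}},\qquad J(r)=\max_{y\ge0}\,(ry-Ay^d),\qquad \gamma_d=\frac{4\pi(d-1)}{d\,(\omega_d\omega_{d-1})^{1/(d-1)}} .$$
The maximum is attained at $\kappa(r)=2\pi(r/\omega_{d-1})^{1/(d-1)}$, and
$$2J(r)=\gamma_d\,(\omega_dr^d)^{1/(d-1)}. \tag{2.2}$$

### 2.2 A corrected estimator

Let $d\ge2$ and write $x=(x_1,x')$. For $\xi\in\mathbb R^{d-1}$, the functions
$$H^\pm_\xi(x)=\exp\big(\pm|\xi|x_1+\mathrm i\,\xi\cdot x'-|\xi|R\big)$$
are harmonic and are unchanged by convolution with $\phi_v$. Conditioning on $(Z,V)$ gives
$$EH^\pm_\xi(X)=\sum_j\beta_jH^\pm_\xi(j),\qquad E|H^\pm_\xi(X)|^2\le e^{2(\sigma^2+1)|\xi|^2}. \tag{2.3}$$
We define $\hat\beta^{H}$ as a minimizer, over all probability vectors on $\Lambda_R$, of the convex quadratic criterion
$$\mathcal M_n(\beta)=\sum_\pm\int_{|\xi|\le2\kappa(R)}\Big|\frac1n\sum_{i=1}^nH^\pm_\xi(X_i)-\sum_j\beta_jH^\pm_\xi(j)\Big|^2d\xi .$$
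It uses neither $\sigma$ nor $\tau$.

### 2.3 The errors can hide a small Laplacian!

The next lemma turns an approximate solution of $\Delta u=h_\alpha$ into two models that are hard to distinguish.

**Lemma 1.** *Let $u$ be a real Schwartz function, let $K\ge1$ and $0<t\le\tau^2/(6K)$, and suppose that $\beta^\pm=b\pm t\alpha$ belong to $\mathcal B(s)$. Assume that*
$$|h_\alpha|+|u|+|\Delta u|\le Kh_b, \tag{2.4}$$
*and put $Q=\int(h_\alpha-\Delta u)^2/h_b$. Then there are two models satisfying (H.1) and (H.2), with weights $\beta^+$ and $\beta^-$, whose $n$-sample laws are within $\sqrt{nQ}$ in total variation. In particular, $\mathcal R_n(s,W)\ge t\|\alpha\|_1/2$ if $nQ\le1/4$.*

## 3 Limits of Sparse Mixture Density Estimation

This section contains four risk bounds and their consequence for $n^*$.

### 3.1 Ignoring the errors

The first bound is a benchmark. Its estimator makes no correction.

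**Theorem 1.** *For all $d\ge1$, $n\ge1$ and $1\le s\le W$,*
$$\mathcal R_n(s,W)\le C\big(\tau^2+\sqrt{s/n}\big).$$

### 3.2 Lower bounds for estimation and support identification

**Theorem 2.** *There is $c_0=c_0(d,\sigma)>0$ with the following properties.*

*(i) If $d=1$ and $3\le s\le W$, then $\mathcal R_n(s,W)\ge c_0\tau^2$ for every $n$.*

*(ii) Let $d\ge3$, $0<\epsilon<1$ and $s_0(d,\sigma,\epsilon)\le s\le W$. If*
$$\log n\le(1-\epsilon)\,\gamma_d\,s^{1/(d-1)},$$
*then $\mathcal R_n(s,W)\ge c_0\tau^2$. Every density estimator has worst-case risk $E\|\hat h-h_\beta\|^2\ge c_0\tau^4$. Every support estimator fails with probability at least $1/4$ in some model whose non-zero weights are all at least $\min\{c_0\tau^2,1/(8s)\}$.*

*(iii) For $d=2$, part (ii) holds with $\gamma_2=1$ replaced by $1/(1+2\pi\sigma^2)$.*

**Remark.** Estimating a distribution on $s\ge2$ points from $n\ge s$ direct draws has minimax $\ell_1$ risk of order $\sqrt{s/n}$ (Han et al., 2015). Taking $V=0$ and revealing the component labels shows that this is also a lower bound here. Hence, for $n\ge s$ in the range of Theorem 2,
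$$\mathcal R_n(s,W)\asymp\tau^2+\sqrt{s/n},$$
and ignoring the errors is minimax optimal up to a constant. Moreover, for fixed $\tau$ and large $s$, the weights in (ii) satisfy a beta-min condition of order $\sqrt{\log W/n}$ once $n\gg s^2\log W$. That condition and (2.1) therefore do not suffice for support recovery, whatever the method.

### 3.3 Matching bounds

**Theorem 3.** *Let $d\ge3$. Under (H.1) and (H.2), for any $s\le W$,*
$$E\|\hat\beta^H-\beta\|_1\le n^{-1/2}\exp\Big\{\Big(\frac{\gamma_d}2+o(1)\Big)W^{1/(d-1)}\Big\}$$
*as $W\to\infty$. The $o(1)$ term depends only on $d$, $\sigma$ and $W$.*

In the plane we obtain the order of the exponent for all large $s$ and all $W\ge s$.

**Theorem 4.** *Let $d=2$, $s_0(\sigma)\le s\le W$ and $L=s\log(e\min\{W/s,s\})$. After decreasing $c_0$ if necessary,*
$$\mathcal R_n(s,W)\ge c_0\tau^2\quad\text{if }\log n\le cL,$$
*and*
$$\mathcal R_n(s,W)\le e^{CL}n^{-1/2}+e^{-s}\quad\text{for all }n.$$

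The following is immediate from Theorems 2–4.

**Corollary 1.** *Fix $d$, $\sigma$, $\tau$ and $0<\eta<c_0\tau^2$.*

1. *If $d=1$ and $3\le s\le W$, then $n^*(s,W;\eta)=\infty$.*
2. *If $d=2$, then $\log n^*(s,W;\eta)\asymp s\log(e\min\{W/s,s\})$ as $s\to\infty$, uniformly in $W\ge s$.*
3. *If $d\ge3$, then $\log n^*(W,W;\eta)\sim\gamma_dW^{1/(d-1)}$ as $W\to\infty$.*

By contrast, Theorem 1 gives $n^*=O(s)$ for any fixed $\eta$ above a large enough multiple of $\tau^2$. Improving the accuracy by a constant factor thus changes the sample size from linear to superpolynomial. In the plane with $W\le s^2$, the familiar quantity $s\log(eW/s)$ governs the logarithm of the sample size.

## 4 Summary and Discussion

For Gaussian grid dictionaries, errors whose variance depends on the true value leave a bias of order $\tau^2$. On the line it cannot be removed. In higher dimensions it can be removed by harmonic test functions, and in the ranges of Corollary 1 their cost is optimal on the logarithmic scale.

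Two limitations should be noted. First, the lower bounds use the dependence of $V$ on $Z$, so they do not apply to errors known to be independent of $Z$. Second, for $d\ge3$ and $s=o(W)$, Theorems 2 and 3 both hold but do not match. We do not know the order of $\log n^*$ in that range.

## Appendix: Technical Details

We begin with two lemmas on lattice sequences. The first constructs a sequence that the harmonic exponentials cannot detect. The second shows that truncating it is optimal on the exponential scale. For $\zeta\in\mathbb C^d$, write $\zeta^2=\sum_l\zeta_l^2$.

**Lemma 2.** *Let $d\ge2$. There are a real even sequence $(a_j)_{j\in\mathbb Z^d}$ with $a_0=1$ and a real smooth function $U$ with $\Delta U=h_a$ such that, for all $\epsilon>0$ and $y\ge0$,*
$$|a_j|\le C_\epsilon e^{(A+\epsilon)y^d-y|j|},\qquad (|U|+|\nabla U|+|\Delta U|)(x)\le C_\epsilon e^{(A+\epsilon)y^d+\sigma^2y^2/2-y|x|}. \tag{A.1}$$
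*Moreover, $\sum_ja_je^{-\mathrm i\,\zeta\cdot j}=0$ whenever $\zeta^2=0$. In particular, $\sum_ja_j=0$.*

**Lemma 3.** *Let $d\ge3$ and let $R$ be large. Every $\alpha\in\mathbb R^{\Lambda_R}$ satisfies*
$$\|\alpha\|_2^2\le e^{2J(R)+CR\log R}\sum_\pm\int_{|\xi|\le2\kappa(R)}\Big|\sum_j\alpha_jH^\pm_\xi(j)\Big|^2d\xi .$$

### Proof of Lemma 1

Define
$$m_0^\pm=\frac{h_b}3\pm t\Big(h_\alpha-\Delta u+\frac{2u}{\tau^2}\Big),\qquad m_1^\pm=\frac{h_b}3\pm t\Delta u,\qquad m_2^\pm=\frac{h_b}3\mp\frac{2tu}{\tau^2}.$$
These functions are non-negative by (2.4), and their sum is $h_{\beta^\pm}$. Draw $(l,Z)\in\{0,1,2\}\times\mathbb R^d$ with joint density $m_l^\pm(z)$. Set $V=0$ if $l=0$ and $V=\tau^2$ if $l=2$. If $l=1$, draw $V$ uniformly from $[0,\tau^2]$. Then $X$ has density
$$g^\pm=m_0^\pm+\tau^{-2}\int_0^{\tau^2}\phi_v*m_1^\pm\,dv+\phi_{\tau^2}*m_2^\pm .$$

The heat equation gives
$$\int_0^{w}\phi_v*\Delta u\,dv=2(\phi_w*u-u). \tag{A.2}$$
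Hence $g^\pm=g\pm t(h_\alpha-\Delta u)$ for a density $g\ge h_b/3$, and
$$\int\big(\sqrt{g^+}-\sqrt{g^-}\big)^2\le\int\frac{(g^+-g^-)^2}{2g}\le6t^2Q\le Q .$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. This proves the first claim. The sum of the two $\ell_1$ risks of any estimator is at least $2t\|\alpha\|_1(1-\sqrt{nQ})$, which proves the second. ∎

### Proof of Lemma 2

*Step 1: the determinant.* With $\gamma_{\rm E}$ denoting Euler's constant, let
$$F(w)=w\exp\Big(\gamma_{\rm E}-\int_0^1\frac{1-e^{-tw}}t\,dt\Big).$$
This function is entire, and its only zero is a simple zero at $0$. For $\operatorname{Re}w>0$, the standard formula for the exponential integral $E_1(w)=\int_1^\infty e^{-tw}\,dt/t$ gives $F(w)=e^{-E_1(w)}$. By analytic continuation,
$$F(T'w)=F(Tw)\exp\int_T^{T'}e^{-tw}\,\frac{dt}t\qquad(T,T'>0,\ w\in\mathbb C). \tag{A.3}$$

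For $T>0$, set
$$D(\zeta)=\exp\Big\{\frac2d(4\pi T)^{-d/2}-\int_0^T(4\pi t)^{-d/2}\sum_{j\ne0}e^{-|j|^2/(4t)+\mathrm i\,j\cdot\zeta}\,\frac{dt}t\Big\}\prod_{k\in\mathbb Z^d}F\big(T(\zeta+2\pi k)^2\big). \tag{A.4}$$
The integral and the product converge locally uniformly on $\mathbb C^d$. Poisson summation gives
$$\sum_ke^{-t(\zeta+2\pi k)^2}=(4\pi t)^{-d/2}\sum_je^{-|j|^2/(4t)+\mathrm i\,j\cdot\zeta}.$$
Together with (A.3), this shows that $D$ does not depend on $T$.

The function $D$ is entire, even and $2\pi\mathbb Z^d$-periodic. It is positive on $\mathbb R^d\setminus2\pi\mathbb Z^d$. The factor with $k=0$ shows that $D(\zeta)/\zeta^2$ is entire.

*Step 2: growth.* Let $\zeta=\xi+\mathrm iy\theta$, with $\xi,\theta\in\mathbb R^d$, $|\theta|=1$ and $y\ge8$. Choose $T=y^{-2}$. For $t\le T$ and $j\ne0$ we have $y|j|\le|j|^2/(8t)$, so the integral in (A.4) is bounded. Therefore
$$\log|D(\zeta)|\le C+\frac2d(4\pi)^{-d/2}y^d+\sum_k\Phi_\theta\Big(\frac{\xi+2\pi k}y\Big),\qquad \Phi_\theta(p)=\log\big|F\big((p+\mathrm i\theta)^2\big)\big| .$$
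For $M>0$, the functions $\max(\Phi_\theta,-M)$ are continuous, are $O(e^{-|p|^2})$ at infinity, and are rotations of one another. Their Riemann sums thus converge uniformly in $\xi$ and $\theta$. Letting $y\to\infty$ and then $M\to\infty$ gives
$$\limsup_{y\to\infty}\,y^{-d}\sup_{\xi,\theta}\log|D(\zeta)|\le\frac2d(4\pi)^{-d/2}+(2\pi)^{-d}\int\Phi_{e_1}. \tag{A.5}$$

To evaluate the integral, write $p=(p_1,p')$ and fix $\rho=|p'|\notin\{0,1\}$. Factor
$$F(z^2+\rho^2)=\frac{z^2+\rho^2}{z^2+4}\,f(z).$$
On the strip $0\le\operatorname{Im}z\le1$, the function $f$ is holomorphic and has no zeros. It is positive on $\mathbb R$, and $\log f(z)=O(|z|^{-2})$ at both ends of the strip. By Cauchy's theorem, $\log|f|$ has the same integral over the two boundary lines. For the rational factor, use
$$\int_{\mathbb R}\log\frac{x^2+\lambda^2}{x^2+\nu^2}\,dx=2\pi(|\lambda|-|\nu|).$$
We obtain
$$\int\Phi_{e_1}(p)\,dp_1=\int\log F(|p|^2)\,dp_1+2\pi(1-|p'|)_+ .$$
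Now $\int\log F(|p|^2)\,dp=-\int_1^\infty(\pi/t)^{d/2}\,dt/t=-\frac2d\pi^{d/2}$, and $\int(1-|p'|)_+\,dp'=\omega_{d-1}/d$. So the right side of (A.5) equals $A$. Periodicity handles bounded $y$, and thus
$$|D(\zeta)|\le C_\epsilon e^{(A+\epsilon)|\operatorname{Im}\zeta|^d}\quad\text{for every }\epsilon>0 .$$

The same bound holds for $D(\zeta)/\zeta^2$. Indeed, $(\zeta+ze_1)^2$ is a monic polynomial in $z$, so the logarithm of its modulus has non-negative mean on $|z|=1$. Subharmonicity then gives $|D(\zeta)/\zeta^2|\le\max_{|z|=1}|D(\zeta+ze_1)|$.

*Step 3: Fourier inversion.* Rescale $D$ to have mean one on $[-\pi,\pi]^d$, and put
$$a_j=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}D(\xi)e^{\mathrm i\,j\cdot\xi}\,d\xi,\qquad U(x)=-\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{D(\xi)}{\xi^2}\,e^{-\sigma^2\xi^2/2+\mathrm i\,x\cdot\xi}\,d\xi .$$
Both are real and even, and $a_0=1$. Shifting the contours by $\mathrm iyj/|j|$ and $\mathrm iyx/|x|$ gives (A.1); no shift is needed at the origin. Powers of $y$ arising from derivatives are absorbed by changing $\epsilon$. Finally, $D(\zeta)=\sum_ja_je^{-\mathrm i\,\zeta\cdot j}$ on $\mathbb C^d$. This gives $\Delta U=h_a$ and the last assertion. ∎

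### Proof of Lemma 3

Put $M=\lfloor R\rfloor$, $\kappa=\kappa(R)$ and $\mathbb T=[-\pi,\pi]^{d-1}$. For $\xi\in\mathbb T$, the polynomial
$$P_\xi(w)=\sum_j\alpha_je^{\mathrm i\,\xi\cdot j'}w^{j_1+M}$$
has degree at most $2M$. If $k\in\mathbb Z^{d-1}$ and $y=\pm|\xi+2\pi k|$, then
$$P_\xi(e^y)=e^{My+R|y|}\sum_j\alpha_jH^\pm_{\xi+2\pi k}(j). \tag{A.6}$$
We recover $P_\xi$ from these values by interpolation.

*The nodes.* Counting lattice points gives, uniformly in $\xi$,
$$\#\{k:|\xi+2\pi k|\le y\}=dAy^{d-1}+O(1+y^{d-2}). \tag{A.7}$$
Let $y_1\le\dots\le y_{M+1}$ be the $M+1$ smallest of the numbers $|\xi+2\pi k|$. Since $dA\kappa^{d-1}=R$, they are at most $2\kappa$. Call $\xi$ good if the $2M+2$ numbers $\pm y_l$ are $\delta$-separated, where $\delta=R^{-d-4}$.

For $k\ne k'$, the difference $|\xi+2\pi k|^2-|\xi+2\pi k'|^2$ is affine in $\xi$, with gradient of length at least $4\pi$. So the bad set is covered by the ball $|\xi|\le\delta$ and $O(R^2)$ slabs of width $O(\kappa\delta)$. Its measure is $o(1/W)$.

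*Interpolation.* Let $\xi$ be good, let $\mathcal Y=\{\pm y_l\}$, and take $y\in\mathcal Y$ and $|w|=1$. For $z\in\mathcal Y\setminus\{y\}$,
$$|w-e^z|\le2e^{z_+},\qquad |e^y-e^z|\ge\tfrac\delta2\,e^{\max(y,z)} .$$
Therefore
$$\prod_{z\in\mathcal Y\setminus\{y\}}\Big|\frac{w-e^z}{e^y-e^z}\Big|\le\Big(\frac4\delta\Big)^{2M+1}\exp\sum_{z\in\mathcal Y}\big(z_+-\max(y,z)\big),$$
where the added term $z=y$ is non-negative. The pair $z=\pm y_l$ contributes $-y-(|y|-y_l)_+$ to the sum. Integrating (A.7) gives
$$\sum_l(|y|-y_l)_+=A|y|^d+O(R).$$
The product is thus at most $\exp(-My-A|y|^d+CR\log R)$. Combine this with (A.6), the inequality $R|y|-A|y|^d\le J(R)$, Lagrange's formula and the Cauchy–Schwarz inequality. The result is
$$|P_\xi(w)|^2\le e^{2J(R)+CR\log R}\sum_\pm\ \sum_{k:|\xi+2\pi k|\le2\kappa}\Big|\sum_j\alpha_jH^\pm_{\xi+2\pi k}(j)\Big|^2 .$$

By Parseval's identity, the mean of $|P_\xi(w)|^2$ over $\xi\in\mathbb T$ and $|w|=1$ is $\|\alpha\|_2^2$. Since $|P_\xi(w)|^2\le W\|\alpha\|_2^2$, the good set carries at least half of this mean. Integrating the last display over the good set finishes the proof. ∎

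### Proof of Theorem 1

Choose a real, even, smooth function $\varphi$ with compact support and $\sum_k\varphi(\xi+2\pi k)=1$. Let $\psi$ be the Schwartz function with Fourier transform $\varphi(\xi)e^{\sigma^2|\xi|^2/2}$. Then $(\psi*\phi_{\sigma^2})(j)=1\{j=0\}$ on $\mathbb Z^d$, so $E\psi(Z-j)=\beta_j$.

Put $\tilde\beta_j=n^{-1}\sum_i\psi(X_i-j)$. By (A.2), applied conditionally on $(Z,V)$,
$$\|E\tilde\beta-\beta\|_1\le\frac{\tau^2}2\sup_x\sum_j|\Delta\psi(x-j)|\le C\tau^2 .$$
Also,
$$E\|\tilde\beta-E\tilde\beta\|_2^2\le\frac1n\sup_x\sum_j\psi(x-j)^2\le\frac Cn .$$
Let $\|\cdot\|_{(2s)}$ be the largest $\ell_1$ norm over at most $2s$ coordinates, and let $\hat\beta$ be a point of $\mathcal B(s)$ nearest to $\tilde\beta$ in this norm. Then
$$\|\hat\beta-\beta\|_1\le2\|\tilde\beta-\beta\|_{(2s)}\le2\|E\tilde\beta-\beta\|_1+2\sqrt{2s}\,\|\tilde\beta-E\tilde\beta\|_2 .$$
Taking expectations proves the theorem. ∎

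### Proof of Theorem 2

For $d=1$, take $b=(\frac13,\frac13,\frac13)$ and $\alpha=(1,-2,1)$ on $\{-1,0,1\}$, and let $u=(1-|\cdot|)_+*h_0$. Then $u''=h_\alpha$ and
$$|u(x)|\le\max_{|z|\le1}h_0(x-z)\le Ch_b(x).$$
Lemma 1 applies with $Q=0$, which proves (i). Now let $d\ge2$.

*The two models.* Let $r$ be the largest integer with $|\Lambda_r|\le s$. Then $\Lambda_r\subseteq\Lambda_R$ and $\omega_dr^d\sim s$. With $\varsigma=\sum_{|j|>r}a_j$, set
$$\alpha_0=1+\varsigma,\qquad \alpha_j=a_j1\{|j|\le r\}\quad(j\ne0).$$
Then $\sum_j\alpha_j=0$, and $|\varsigma|\le1/2$ for large $s$. Let $u=\chi U$. Here $\chi$ is smooth, equals $1$ on $|x|\le r-1$, vanishes on $|x|\ge r$, and is bounded with its first two derivatives uniformly in $r$.

Let $p$ be the average of two laws on $\Lambda_r\setminus\{0\}$: the uniform law and the law proportional to $e^{-|j|}$. For $0<t\le1/3$, put $b_0=t\alpha_0$ and $b_j=(1-t\alpha_0)p_j$ for $j\ne0$. Thus $b_j\ge\max\{1/(4s),ce^{-|j|}\}$ on $\Lambda_r\setminus\{0\}$. Since $h_0\le C(h_{e_1}+h_{-e_1})$, we have
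$$h_j\le C\min\{s,e^{|j|}\}\,h_b\quad(j\in\Lambda_r),\qquad h_b(x)\ge c\max\{s^{-1},e^{-|x|}\}\quad(|x|\le r). \tag{A.8}$$
Together with (A.1) at $y=1$, this gives (2.4), with $K$ independent of $r$ and $t$.

Choose $t=c\tau^2$ small enough that $t\le\tau^2/(6K)$ and $t|\alpha_j|\le b_j/2$ for $j\ne0$. Then $\beta^\pm\in\mathcal B(s)$, with $\beta_0^-=0$ and $\beta_0^+\ge t$. Their other entries on $\Lambda_r$ are at least $1/(8s)$.

*The bound on $Q$.* Fix $\epsilon'>0$ and $y\ge1$, and put
$$B=\exp\{(A+\epsilon')y^d+\sigma^2y^2-yr\}.$$
On $|x|\le r-1$, (A.1) gives
$$|h_\alpha-\Delta u|=\Big|\varsigma h_0-\sum_{|j|>r}a_jh_j\Big|\le C_{\epsilon'}\,sB .$$
On $r-1<|x|\le r$, it gives $|\Delta u|\le C_{\epsilon'}e^yB$. Next, the Cauchy–Schwarz inequality and (A.8) yield $h_\alpha^2/h_b\le Cs^2\sum_j\alpha_j^2h_j$. By Markov's inequality and the Gaussian bound $Ee^{\lambda|G|}\le e^{\lambda\sqrt d+\lambda^2/2}$,
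$$\int_{|x|>r-1}\frac{h_\alpha^2}{h_b}\le Cs^2\sum_j\alpha_j^2\,e^{2y(|j|-r+1)}\,Ee^{2y\sigma|G|}\le C_{\epsilon'}\,s^3e^{Cy}B^2 .$$
Using $h_b\ge c/s$ on the ball, we conclude that
$$Q\le C_{\epsilon'}\,s^4e^{Cy}B^2 .$$

For $d\ge3$, take $y=\kappa(r)$. Then $y^2+\log s=o(J(r))$ and $y^d=O(J(r))$. As $\epsilon'$ is arbitrary, (2.2) gives
$$\log Q\le-(\gamma_d-o(1))\,s^{1/(d-1)} .$$
For $d=2$ we have $A=1/(2\pi)$. Taking $y=r/(2A+2\sigma^2)$ gives
$$\log Q\le-(1-o(1))\,\frac{s}{1+2\pi\sigma^2}.$$

In both cases $nQ\le1/4$ for large $s$, and Lemma 1 gives the $\ell_1$ bound. The two supports differ and the sample laws are within $1/2$ in total variation, which gives the support claim. Finally, the two squared $L_2$ risks sum to at least $\|h_{\beta^+}-h_{\beta^-}\|^2/4$. By (2.1), this is at least $ct^2$. ∎

### Proof of Theorem 4

Identify $\mathbb R^2$ with $\mathbb C$. A disc of radius $\rho\ge1$ about a lattice point contains at most $9\rho^2$ lattice points. Hence, for distinct lattice points $j,k_1,\dots,k_m$,
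$$\prod_{l=1}^m|j-k_l|\ge3^{-m}\sqrt{m!}\ge(\sqrt m/5)^m. \tag{A.9}$$

**Upper bound for $W\le s^2$.** Rotation invariance gives $EX^k=\sum_j\beta_jj^k$. For $1\le k<2s$, we have $(E|X|^{2k})^{1/(2k)}\le R+C\sqrt k\le CR$. Let $\hat\beta\in\mathcal B(s)$ minimize
$$\max_{0\le k<2s}\Big|\frac1n\sum_i(X_i/R)^k-\sum_j\beta_j(j/R)^k\Big| .$$
Then $\alpha=\hat\beta-\beta$ satisfies $E\max_{k<2s}|\sum_j\alpha_j(j/R)^k|\le C^sn^{-1/2}$.

The support of a non-zero $\alpha$ has $m+1$ points, with $1\le m<2s$. Expand each of its Lagrange polynomials in powers of $z/R$. By (A.9), the absolute values of the coefficients sum to at most $(10R/\sqrt m)^m\le(CW/s)^s$. Therefore
$$E\|\alpha\|_1\le(CW/s)^sn^{-1/2}\le e^{CL}n^{-1/2}.$$

**Upper bound for $W>s^2$.** We use the local moments
$$f_{j,k,\rho}(x)=(x-j)^k\,1\{|x-j|\le\rho\},\qquad j\in\Lambda_R,\quad 0\le k<2s,\quad \rho\in\{s,3s,\dots,(4s+1)s\}.$$
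At every $x$, the sum of $|f(x)|^2$ over this family is at most $s^{Cs}$. Writing $P_n$ for the empirical mean, we get
$$E\max_f|P_nf-Ef(X)|\le s^{Cs}n^{-1/2}.$$

Call $f_{j,k,\rho}$ clear of $S$ if every point of $S$ is at distance at least $s$ from the circle $|x-j|=\rho$. For $S\subseteq\Lambda_R$ with $|S|=s$ and a probability vector $\beta$ on $S$, let
$$\Psi(S,\beta)=\max_{f\text{ clear of }S}\Big|P_nf-\sum_l\beta_lf(l)\Big| .$$
Let $(\hat S,\hat\beta)$ minimize $\Psi$, and let $(S,\beta)$ now denote a true pair.

Let $Y\in S$ be the centre of the component that generated $Z$, constructed so that $G$ is independent of $(Y,Z,V)$. Then $E[(X-j)^k\mid Y]=(Y-j)^k$, and $|X-Y|$ has a Gaussian tail. Suppose that $f=f_{j,k,\rho}$ is clear of $S$. If exactly one of $X$ and $Y$ lies in its disc, then $|X-Y|\ge s$ and $|X-j|\le\rho+|X-Y|$. Hence
$$\Big|Ef(X)-\sum_l\beta_lf(l)\Big|\le E\big[(\rho+|X-Y|)^k\,1\{|X-Y|\ge s\}\big]\le s^{Cs}e^{-cs^2}.$$
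It follows that $E\Psi(S,\beta)\le s^{Cs}(n^{-1/2}+e^{-cs^2})$.

Fix $j\in S\cup\hat S$. Each point of $S\cup\hat S$ rules out at most one of the $2s+1$ radii, so some radius $\rho$ is clear of both sets. Consider
$$\prod_{l\in S\cup\hat S,\ 0<|l-j|\le\rho}\Big(1-\frac{z-j}{l-j}\Big).$$
This polynomial has degree below $2s$, and its coefficients in powers of $z-j$ have absolute sum at most $4^s$. It equals one at $j$ and vanishes at the other points of $S\cup\hat S$ in the disc. Thus $|\hat\beta_j-\beta_j|\le2\cdot4^s\,\Psi(S,\beta)$. Summing over $j$ gives, for large $s$,
$$E\|\hat\beta-\beta\|_1\le s^{Cs}n^{-1/2}+e^{-s}.$$

**Lower bound.** We build a cluster whose first $cs$ complex moments vanish exactly. We then spread other components thinly around it, so that the errors can act on a much larger disc.

*Step 1: the cluster.* Lemma 2, with $y=\pi|j|$ and $\zeta=z(1,\mathrm i)$, gives
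$$|a_j|\le Ce^{-|j|^2},\qquad \sum_ja_jj^k=0\quad(k\ge0).$$
Put $r=\lfloor\sqrt s/100\rfloor$, $N=\Lambda_r\cap5\mathbb Z^2$ and $m=|N|-1$. For large $s$, we have $r^2/25\le m\le4r^2/25$. Let $\ell_j$, $j\in N$, be the Lagrange polynomials of $N$. By (A.9), for $|z|\ge r$,
$$|\ell_j(z)|\le(10|z|/r)^m\le e^{3m|z|^2/r^2}\le e^{|z|^2/2}.$$
Define the complex sequence
$$\tilde a_j=a_j1\{|j|\le r\}+1\{j\in N\}\sum_{|l|>r}a_l\,\ell_j(l).$$
By interpolation, $\sum_j\tilde a_jj^k=0$ for $0\le k\le m$. Moreover, $\sum_je^{|j|}|\tilde a_j-a_j|\le Ce^{-r^2/4}$.

Let $\alpha=\tilde a*\overline{\tilde a}$, the convolution of $\tilde a$ with its entrywise conjugate. It is real and supported in $\Lambda_{2r}$. By the binomial theorem, $\sum_j\alpha_jj^k=0$ for $0\le k\le m$. Since the weight $e^{|j|}$ is submultiplicative,
$$\sum_je^{|j|}\,|\alpha_j-(a*a)_j|\le Ce^{-r^2/4}. \tag{A.10}$$
Thus $|\alpha_j|\le Ce^{-|j|}$. Also $\alpha_0\ge1/2$ for large $s$, because $(a*a)_0=\sum_ja_j^2\ge1$.

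*Step 2: its potential.* Let
$$\Gamma(x)=\frac1{2\pi}(\log|\cdot|*h_0)(x)=\frac1{2\pi}\log|x|+\frac1{4\pi}E_1\Big(\frac{|x|^2}{2\sigma^2}\Big),\qquad \tilde U=\sum_j\alpha_j\Gamma(\cdot-j).$$
Then $\Delta\tilde U=h_\alpha$. Green's formula and (A.1) give $\sum_ja_j\Gamma(\cdot-j)=U$. Consequently,
$$\Big|\sum_j(a*a)_j\Gamma(x-j)\Big|=\Big|\sum_ja_jU(x-j)\Big|\le Ce^{-|x|}.$$
Using (A.10) and $|\Gamma(x)|\le C(1+|x|)$, we obtain
$$|\tilde U(x)|\le Ce^{-|x|}\qquad(|x|\le8r). \tag{A.11}$$

For $|x|\ge8r$, the vanishing moments give
$$\sum_j\alpha_j\log|x-j|=-\operatorname{Re}\sum_{k>m}\frac{\sum_j\alpha_jj^k}{kx^k}.$$
This function and its gradient are bounded by $C(2r/|x|)^m$. In the same region, the $E_1$ terms, their gradients and $h_\alpha$ contribute at most $Ce^{-|x|^2/(4\sigma^2)}$. With $\mu=\min\{m,r^2/\sigma^2\}\asymp s$, it follows that
$$(|\tilde U|+|\nabla\tilde U|+|h_\alpha|)(x)\le C(2r/|x|)^\mu\qquad(|x|\ge8r). \tag{A.12}$$

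*Step 3: the surrounding components.* Put
$$q=\lfloor\sigma\sqrt\mu/2\rfloor,\qquad \rho=\min\{R,c_1s\},\qquad \mathcal C=\Lambda_\rho\cap q\mathbb Z^2 .$$
Choose $c_1=c_1(\sigma)\le1$ small enough that $|\mathcal C|\le s/2$. For large $s$, we also have $|\Lambda_{8r}|\le s/2$ and
$$\rho/r\ge\max\big\{40,\ c\sqrt{\min\{W/s,s\}}\big\}. \tag{A.13}$$

Let $b$ be the average of the uniform law on $\mathcal C$ and the law on $\Lambda_{8r}$ proportional to $e^{-|j|}$. Then $b\in\mathcal B(s)$ and $|\alpha_j|\le Cb_j$. On $|x|\le8r$, we have $h_b(x)\ge ce^{-|x|}$. Every $x$ with $|x|\le\rho$ is within $\sqrt2\,q$ of $\mathcal C$, so on this larger disc
$$h_b(x)\ge cs^{-1}e^{-\mu/4}\ge c\,4^{-\mu}.$$

Let $u=\chi\tilde U$, where $\chi$ is a cutoff as before, now between the radii $\rho-1$ and $\rho$. By (A.11) and (A.12), condition (2.4) holds with a constant $K$. For $t=c\tau^2$ small enough, $b\pm t\alpha\in\mathcal B(s)$. The difference $h_\alpha-\Delta u$ vanishes on $|x|<\rho-1$. Therefore
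$$Q\le K\int_{|x|\ge\rho/2}|h_\alpha-\Delta u|\le C\rho^2(4r/\rho)^\mu\le e^{-cL},$$
where the last step uses (A.13), $\rho\le s$ and $\mu\asymp s$. Since $\|\alpha\|_1\ge1/2$, Lemma 1 completes the proof. ∎
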